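\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title[Efficiency of compensation schemes under convex costs]{Compensation under convex costs: exact bounds for the proportional scheme and a contest with asymptotically efficient mixed equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A manager divides a fixed budget among $N\ge2$ producers whose costs are strictly increasing, convex and continuously differentiable. Let $s^*$, $\hat s$ and $\overline s$ be the total outputs under the normative, the linear piece rates and the proportional compensation schemes. Rokhlin and Usov proved that $s^*/\overline s\to\alpha^{1/\alpha}$ and $\hat s/\overline s\to1$ for two families of costs with a common exponent $\alpha$. We find the exact worst-case values of both ratios over all costs, for every $N$ and every vector of output shares under piece rates. We also show that their sufficient condition for power costs is necessary, and we prove their conjecture on i.i.d.\ linear costs bounded away from zero. Finally, we construct a contest that uses no information about costs, always has a mixed Nash equilibrium, and in every such equilibrium yields, in expectation, at least $1-\varepsilon$ times the normative output of $N-1$ designated producers. In the settings of Rokhlin and Usov this contest replaces the limit $\alpha^{1/\alpha}$ by $1$. If the remaining producer is selected by lot, the expected relative loss can be made at most $2/N$ for all costs.
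\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}
Suppose that a manager has a budget $M$ and wants $N$ agents to produce as much as possible. Agent $i$ chooses an output $x_i$, pays the cost $\varphi_i(x_i)$ and receives a reward. A manager who knows the costs can prescribe the outputs and merely reimburse the agents. This \emph{normative} scheme gives the largest possible total output $s^*$. He can also post the highest affordable price per unit. This \emph{linear piece rates} scheme gives an output $\hat s$.

A manager who does not know the costs needs a \emph{cost-oblivious} scheme, in which the rewards are fixed functions of the outputs. The standard example is the \emph{proportional} scheme, which pays agent $i$ the amount $Mx_i/(x_1+\dots+x_N)$. For convex costs the resulting contest has a unique equilibrium \cite{SziOku97,CorHar05}. Its total output $\overline s$ defines two prices of anarchy,
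$$\mathscr A_N=s^*/\overline s,\qquad \mathscr A_N'=\hat s/\overline s.$$

Rokhlin and Usov \cite{RokUso17} showed that
\begin{equation}\label{1.1}
\mathscr A_N\to\alpha^{1/\alpha},\qquad \mathscr A_N'\to1,\qquad N\to\infty,
\end{equation}
in two situations. In the first, all agents have the same cost $\varphi$, with $\varphi(x)\sim cx^\alpha$ and $\varphi'(x)\sim\alpha cx^{\alpha-1}$ at the origin. In the second, $\varphi_i(x)=c_ix^\alpha$ with $\alpha>1$, and
\begin{equation}\label{1.2}
\sum_{i=1}^N\left(\frac{\min_{k\le N}c_k}{c_i}\right)^{1/(\alpha-1)}\to\infty.
\end{equation}
In both cases at most $31\%$ of the normative output is lost in the limit. They conjectured that $\mathscr A_N\to1$ almost surely for linear costs with i.i.d.\ coefficients bounded away from zero.

The closest later work known to us is that of Anagnostides et al.\ \cite{Ana26}. In their basic model each agent only decides whether to participate, at a cost of at most $\lambda M$, $\lambda<1$. For a generalization of the proportional scheme they obtain the tight bound $1+1/(1-\lambda)$. They also show that no deterministic cost-oblivious rule that always has a pure equilibrium guarantees a ratio below $2$. The factor $2$ is familiar for uniform prices as well: see \cite{AnaGoeNik14} for procurement and \cite{Che22} for reward schemes. The latter paper also shows that the proportional scheme can be arbitrarily bad. Social welfare, rather than output, is bounded for proportional allocation in \cite{JohTsi04} and for Cournot markets in \cite{TsiXu12}. Elasticities of costs enter the efficiency bounds of \cite{BacSyrVoj13}, in a model of collaborative production.

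We improve \eqref{1.1} in two directions. First, we replace it by exact bounds that hold for each $N$ and all strictly increasing convex $C^1$ costs. Second, we show that the loss in \eqref{1.1} can be removed by another cost-oblivious scheme, if the agents play a mixed Nash equilibrium.

Section \ref{sec:2} fixes the model. In Section \ref{sec:3} we compute the suprema of $\mathscr A_N$ and $\mathscr A_N'$ over all costs with given piece rates shares (Theorem \ref{th:1}). We also find the sharp constant that replaces $\alpha^{1/\alpha}$ when the elasticities of the costs range over an interval (Theorem \ref{th:2}). Together these results contain both cases of \eqref{1.1}. In Section \ref{sec:4} we show that \eqref{1.2} is necessary and find the rate of convergence for power costs (Theorem \ref{th:3}), and we prove the conjecture (Theorem \ref{th:4}). In Section \ref{sec:5} we construct a contest in which one agent acts as a referee, and every mixed equilibrium gives almost the whole normative output of the others (Theorem \ref{th:5}).

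\section{Compensation schemes and the aggregate cost}\label{sec:2}
Throughout, $N\ge2$ and the costs are \emph{admissible}: each $\varphi_i$ is convex, strictly increasing and continuously differentiable on $\mathbb R_+$, with $\varphi_i(0)=0$. The aggregate cost
$$\Phi(s)=\min\Big\{\sum_{i}\varphi_i(x_i):\ \sum_i x_i=s,\ x\ge0\Big\}$$
is convex and strictly increasing. If $x$ attains this minimum for some $s>0$, then
$$\Phi(s+h)\le\Phi(s)+\varphi_i(x_i+h)-\varphi_i(x_i),\qquad h\ge-x_i.$$
Some $x_i$ is positive, so the convex function $\Phi$ is differentiable at $s$, and
\begin{equation}\label{2.1}
\varphi_i'(x_i)\ge\Phi'(s),\quad\text{with equality if }x_i>0.
\end{equation}

(i) \emph{Normative scheme}. Its output $s^*$ is the largest one whose cost can be covered, so $\Phi(s^*)=M$. We write $x^*$ for a cheapest allocation of $s^*$.

(ii) \emph{Linear piece rates scheme}. The manager posts a price $\mu$, each $\hat x_i$ maximizes $\mu x_i-\varphi_i(x_i)$, and $\mu\hat s=M$, where $\hat s=\sum_i\hat x_i$. By \eqref{2.1} and convexity, this means that $\hat x$ is a cheapest allocation of $\hat s$ and
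$$\mu=\Phi'(\hat s),\qquad \hat s\,\Phi'(\hat s)=M.$$
The last equation has a unique root. We call $w=\hat x/\hat s$ a vector of \emph{piece rates shares} and put $w_{\max}=\max_iw_i$. For strictly convex costs $w$ is unique. Otherwise the manager resolves ties, and our bounds hold for every choice of $w$.

The prices of anarchy do not depend on the units of money and output. We call the problem \emph{normalized} if these units are chosen so that $M=\hat s=\mu=1$. Then $\hat x=w$, and convexity gives $\Phi(1)\le1$ and $1=\Phi(s^*)\ge\Phi(1)+s^*-1$. Hence
\begin{equation}\label{2.2}
1\le s^*\le2-\Phi(1).
\end{equation}

(iii) \emph{Proportional scheme}. Nothing is paid if $x=0$. A pure equilibrium $\overline x$ has at least two positive components, and by concavity of the payoffs it is characterized by
\begin{equation}\label{2.3}
\varphi_i'(\overline x_i)\ge\frac{M(1-\sigma_i)}{\overline s},\quad\text{with equality if }\overline x_i>0,
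\end{equation}
where $\overline s=\sum_i\overline x_i$ and $\sigma_i=\overline x_i/\overline s$. Existence and uniqueness follow by the argument of \cite{SziOku97,CorHar05}. For a given $\overline s$, condition \eqref{2.3} determines $\sigma_i$ as a continuous function of $\overline s$. This function decreases from $1$ to $0$, strictly where it is positive, so exactly one $\overline s$ gives $\sum_i\sigma_i=1$.

(iv) \emph{General cost-oblivious schemes}. Such a scheme consists of Borel functions $\Psi_i:\mathbb R_+^N\to\mathbb R_+$, independent of the costs, with $\sum_i\Psi_i(x)\le M$ for every $x$. The agents choose their outputs simultaneously, and agent $i$ maximizes the expectation of $\Psi_i(x)-\varphi_i(x_i)$. The expected total output in any mixed Nash equilibrium is at most $s^*$ \cite[Section 2]{RokUso17}.

\section{The prices of anarchy for a fixed number of producers}\label{sec:3}
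If $w$ has only one positive component, both prices of anarchy can be arbitrarily large. This is shown by linear costs with one very cheap agent \cite[Theorem 3]{RokUso17}. For any other probability vector $w$, define $\theta=\theta(w)\in(0,1)$ by
\begin{equation}\label{3.1}
\sum_{i=1}^N\min\{w_i/\theta,\ 1-\theta\}=1.
\end{equation}
On $(0,1)$ the left-hand side decreases continuously and strictly from the number of positive $w_i$ to $0$, so $\theta$ is well defined.

\begin{theorem}\label{th:1}
Let $w$ be a probability vector with at least two positive components. Then, over all admissible costs with piece rates shares $w$,
$$\sup\mathscr A_N'=\frac1\theta,\qquad
\sup\mathscr A_N=\max_{1\le v\le1/\theta}\big(2v-\theta^2v^2(v-1)\big).$$
The suprema are the same over smooth strictly convex costs. If $w_{\max}\le3/4$, the second one equals $1+1/\theta$. If $w_{\max}>3/4$, then $\theta=\sqrt{1-w_{\max}}$. In all cases
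\begin{equation}\label{3.2}
1<\mathscr A_N'\le\frac1{1-w_{\max}}.
\end{equation}
\end{theorem}

\begin{proof}
Put $G(u)=\sum_i\min\{w_i,u\}$, $u_0=\theta(1-\theta)$ and $P(v)=2v-\theta^2v^2(v-1)$. Equation \eqref{3.1} says that $G(u_0)=\theta$. Note that $P(1/\theta)=1+1/\theta$.

(i) \emph{The number $\theta$.} At the point $1-w_{\max}$ the $i$-th term in \eqref{3.1} is at least $w_i$. Hence $\theta\ge1-w_{\max}$.

If $w_{\max}\le3/4$, then $G(1/4)\ge1/2$, so $\theta\ge1/2$. The function $P$ is concave on $[1,\infty)$ and $P'(1/\theta)=2\theta-1\ge0$. Its maximum on $[1,1/\theta]$ is therefore $1+1/\theta$.

If $w_{\max}>3/4$, then $t=\sqrt{1-w_{\max}}$ satisfies $t^2\le t(1-t)\le w_{\max}$. Thus $G(t(1-t))=t(1-t)+t^2=t$, and $\theta=t$.

(ii) \emph{Upper bounds.} Normalize the problem and put $t=\overline s$. If $t\ge1$, some agent has $\overline x_i>0$ and $\overline x_i\ge w_i$. Then \eqref{2.1} and \eqref{2.3} give $1\le\varphi_i'(w_i)\le\varphi_i'(\overline x_i)<1/t$, a contradiction. So $t<1$, and the set $I=\{i:\overline x_i<w_i\}$ is not empty.

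Put $u=t(1-t)$ and $m_i=(t-\overline x_i)/t^2$. For $i\in I$ we have
$$m_i\le\varphi_i'(\overline x_i)\le\varphi_i'(w_i)=1,$$
and hence $\overline x_i\ge u$. Consequently,
\begin{equation}\label{3.3}
\overline x_i\ge\min\{w_i,u\}\quad\text{for all }i.
\end{equation}
Summation gives $t\ge G(t(1-t))$, that is, $t\ge\theta$. This proves $\mathscr A_N'\le1/\theta$ and \eqref{3.2}.

Let $m=\min_{i\in I}m_i$. By convexity, $\Phi(1)\ge\sum_{i\in I}m_i(w_i-\overline x_i)\ge m(1-t)$. By \eqref{2.2},
\begin{equation}\label{3.4}
s^*\le2-m(1-t).
\end{equation}
For $i\in I$ we have $w_i>u$, so \eqref{3.3} implies
\begin{equation}\label{3.5}
t^2m_i=\sum_{j\ne i}\overline x_j\ge\sum_{j\ne i}\min\{w_j,u\}=G(u)-u.
\end{equation}

Suppose first that $t\ge1-\theta$. Since also $t\ge\theta$, we have $u\le u_0$. The function $G$ is concave with $G(0)=0$, so $G(u)\ge uG(u_0)/u_0=u/(1-\theta)$. From \eqref{3.5},
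$$m\ge\frac{\theta(1-t)}{t(1-\theta)}=1-\frac{t-\theta}{t(1-\theta)}.$$
Using \eqref{3.4} and $(1-t)/t\le(1-\theta)/\theta$, we get
$$s^*\le1+t+\frac{(1-t)(t-\theta)}{t(1-\theta)}\le1+t+\frac{t-\theta}{\theta}=tP(1/\theta).$$

Now suppose that $\theta\le t<1-\theta$. Then $u\ge u_0$, and \eqref{3.5} gives
$$t^2m_i\ge\sum_{j\ne i}\min\{w_j,u_0\}=G(u_0)-u_0=\theta^2,\qquad i\in I.$$
By \eqref{3.4}, $s^*\le2-\theta^2(1-t)/t^2=tP(1/t)$. In both cases $\mathscr A_N=s^*/t$ obeys the stated bound.

(iii) \emph{Sharpness.} Take $t\in(0,1)$ and a vector $y$ with $0\le y\le w$, $\sum_iy_i=t$, and $y_i>0$ whenever $w_i>0$. Redefine $I=\{i:y_i<w_i\}$ and $m_i=(t-y_i)/t^2\in(0,1/t]$, and assume that $m_i\le1$ on $I$. We claim that
\begin{equation}\label{3.6}
\sup\mathscr A_N'\ge\frac1t,\qquad\sup\mathscr A_N\ge\frac{2-D}t,\qquad\text{where }D=\sum_{i\in I}m_i(w_i-y_i).
\end{equation}
For small $\varepsilon>0$ choose smooth non-decreasing functions $f_i$ as follows.
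\begin{itemize}
\item If $i\in I$, let $f_i=\varepsilon$ on $[0,y_i]$, $f_i=m_i$ on $[(1+\varepsilon)y_i,(1-\varepsilon)w_i]$, and $f_i=1$ on $[w_i,\infty)$.
\item If $y_i=w_i>0$, let $f_i=\varepsilon$ on $[0,(1-\varepsilon)w_i]$, $f_i(w_i)=1$, and $f_i=1/t$ on $[(1+\varepsilon)w_i,\infty)$.
\item If $w_i=0$, let $f_i=1/t$.
\end{itemize}
Let $M=1$ and $\varphi_i'(x)=f_i(x)\big(1+\varepsilon(x-w_i)/2\big)$. These costs are smooth and strictly convex, and they give $\mu=1$, $\hat x=w$. Moreover,
$$\varphi_i'((1+\varepsilon)y_i)\ge m_i(1-\varepsilon/2)\ge m_i/(1+\varepsilon)\quad\text{for all }i.$$
Some agent has $\sigma_i>0$ and $\sigma_i\ge y_i/t$. If $\overline s>(1+\varepsilon)t$, then for this agent $\overline x_i\ge(1+\varepsilon)y_i$, while $\varphi_i'(\overline x_i)=(1-\sigma_i)/\overline s<m_i/(1+\varepsilon)$. This is impossible, so $\overline s\le(1+\varepsilon)t$.

As $\varepsilon\to0$, we have $\sum_i\varphi_i(w_i)\to D<1$, and for $i\in I$ the derivative $\varphi_i'$ tends to $1$ uniformly on $[w_i,w_i+1]$. Spending the rest of the budget on one such agent shows that $\liminf s^*\ge2-D$. This proves \eqref{3.6}.

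Apply \eqref{3.6} with $t=\theta$ and $y_i=\min\{w_i,u_0\}$. Then $m_i=1$ on $I$ and $D=1-\theta$, which gives the values $1/\theta$ and $1+1/\theta$. It remains to treat $\mathscr A_N$ when, say, $w_1>3/4$. For $t\in[\theta,1)$ take $y_1=t-\theta^2$ and $y_j=w_j$ for $j\ge2$. Then $I=\{1\}$, $m_1=\theta^2/t^2$ and $D=\theta^2(1-t)/t^2$. Thus $\sup\mathscr A_N\ge P(1/t)$, and continuity of $P$ completes the proof.
\end{proof}

For equal shares $\theta=1-1/N$, and the two suprema are $1+1/(N-1)$ and $2+1/(N-1)$. So for general convex costs the limiting loss is $50\%$ rather than $31\%$. The next theorem interpolates between these figures. For $1\le a\le b<\infty$ put
$$C(a,b)=\begin{cases}2-1/b,&a\le2-1/b,\\[4pt]
a^{1/a}\left(\dfrac{1-1/b}{1-1/a}\right)^{1-1/a},&a>2-1/b.\end{cases}$$
In particular, $C(\alpha,\alpha)=\alpha^{1/\alpha}$.

\begin{theorem}\label{th:2}
Assume that
\begin{equation}\label{3.7}
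a\le x\varphi_i'(x)/\varphi_i(x)\le b\quad\text{for all }i\text{ and }x>0,
\end{equation}
or, more generally, that $a\le s\Phi'(s)/\Phi(s)\le b$ on $[\hat s,s^*]$. Then
$$a^{1/b}\le\mathscr A_N/\mathscr A_N'\le C(a,b).$$
For every $N$ the upper bound is attained by identical costs satisfying \eqref{3.7}.
\end{theorem}

\begin{proof}
By \eqref{2.1}, $s\Phi'(s)=\sum_ix_i\varphi_i'(x_i)$ at a cheapest allocation of $s$. So \eqref{3.7} implies the condition on $\Phi$. Normalize the problem. Then $\mathscr A_N/\mathscr A_N'=s^*$ and $1/b\le\Phi(1)\le1/a$. On $[1,s^*]$ the function $\Phi(s)/s^a$ does not decrease and $\Phi(s)/s^b$ does not increase. The latter gives $1=\Phi(s^*)\le(s^*)^b/a$, which is the lower bound.

By \eqref{2.2}, $s^*\le2-1/b$. Let $a>2-1/b$ and put $r=(1-1/b)/(1-1/a)$. Then $1\le r<a$ and $C(a,b)=r(a/r)^{1/a}>r$, so we may assume that $s^*>r$. By convexity, $\Phi(r)\ge1/b+r-1=r/a$. Therefore $1=\Phi(s^*)\ge(r/a)(s^*/r)^a$, that is, $s^*\le C(a,b)$.

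For sharpness define $r$ by the same formula for every $a>1$, and let $r=\infty$ for $a=1$. Put
$$F(s)=\begin{cases}s^b/b,&0\le s\le1,\\ s-1+1/b,&1\le s\le r,\\ (r/a)(s/r)^a,&s\ge r.\end{cases}$$
This function is admissible and $a\le sF'(s)/F(s)\le b$. For $M=1$ and $\varphi_i(x)=F(Nx)/N$ we have $\Phi=F$, $\hat s=1$ and $s^*=C(a,b)$.
\end{proof}

\begin{remark}\label{rem:1}
Both cases of \eqref{1.1} follow. For identical costs we may take $w_i=1/N$. Here $\Phi(s)=N\varphi(s/N)$ and $s^*/N\to0$, so $s\Phi'(s)/\Phi(s)\to\alpha$ uniformly on $(0,s^*]$. For the costs $c_ix^\alpha$ every cheapest allocation is proportional to $(c_i^{-1/(\alpha-1)})_i$, so the sum in \eqref{1.2} equals $1/w_{\max}$. In each case it remains to apply \eqref{3.2} and Theorem \ref{th:2}.
\end{remark}

\section{The prices of anarchy for a growing number of producers}\label{sec:4}
In this section $N\to\infty$, and the costs may depend on $N$.

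\begin{theorem}\label{th:3}
{\rm(i)} If $w_{\max}\to0$, then $\mathscr A_N'\to1$ and $\limsup\mathscr A_N\le2$. If in addition \eqref{3.7} holds with fixed $a,b$, then $\limsup\mathscr A_N\le C(a,b)$. Both constants are best possible.

{\rm(ii)} Let the costs be twice differentiable for $x>0$, with $\kappa_1\le x\varphi_i''(x)/\varphi_i'(x)\le\kappa_2$ for fixed $\kappa_1,\kappa_2>0$. Then $\mathscr A_N'\to1$ if and only if $w_{\max}\to0$.

{\rm(iii)} Let $\varphi_i(x)=c_ix^\alpha$ with fixed $\alpha>1$. Then each of the two limits in \eqref{1.1} is equivalent to \eqref{1.2}, and under this condition
$$\frac{\mathscr A_N}{\alpha^{1/\alpha}}-1=\mathscr A_N'-1\sim\frac1\alpha\sum_{i=1}^Nw_i^2.$$
\end{theorem}

\begin{proof}
(i) The bounds follow from \eqref{3.2}, \eqref{2.2} and Theorem \ref{th:2}. They are sharp by Theorems \ref{th:1} and \ref{th:2} with equal shares.

(ii) Normalize the problem and put $t=\overline s<1$. The assumption implies $\varphi_i'(0)=0$, so all $w_i$ and $\sigma_i$ are positive. Thus $\varphi_i'(w_i)=1$ and $\varphi_i'(t\sigma_i)=(1-\sigma_i)/t$. The mean value theorem, applied to $\ln\varphi_i'$ as a function of $\ln x$, gives
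\begin{equation}\label{4.1}
w_i=t^{1+e_i}\sigma_i(1-\sigma_i)^{-e_i},\qquad1/\kappa_2\le e_i\le1/\kappa_1.
\end{equation}
Summing and using $(1-\sigma_i)^{-e_i}\ge1+e_i\sigma_i$, we obtain
$$t^{-1-1/\kappa_1}\ge1+\frac1{\kappa_2}\sum_i\sigma_i^2.$$
If $t\to1$, then $\max_i\sigma_i\to0$. By \eqref{4.1}, $w_i/\sigma_i\to1$ uniformly in $i$, and so $w_{\max}\to0$. The converse is contained in (i).

(iii) Theorem \ref{th:2} gives $\mathscr A_N=\alpha^{1/\alpha}\mathscr A_N'$, so the equivalence follows from (ii) and Remark \ref{rem:1}. Now $e_i=1/(\alpha-1)$, and summing \eqref{4.1} yields
$$(\mathscr A_N')^{\alpha/(\alpha-1)}=\sum_i\sigma_i(1-\sigma_i)^{-1/(\alpha-1)}=1+\frac{1+o(1)}{\alpha-1}\sum_iw_i^2.$$
Since $\sum_iw_i^2\le w_{\max}\to0$, the asymptotic formula follows.
\end{proof}

For linear costs with distinct coefficients $w_{\max}=1$, so a different criterion is needed. Let $c_{(1)}\le\dots\le c_{(N)}$ be the ordered coefficients. Part (ii) below is Conjecture 1 of \cite{RokUso17}.

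\begin{theorem}\label{th:4}
Let $\varphi_i(x)=c_ix$ with $c_i>0$.

{\rm(i)} $\mathscr A_N\to1$ if and only if $c_{(k)}/c_{(1)}\to1$ for every fixed $k$.

{\rm(ii)} If $c_1,c_2,\dots$ are i.i.d.\ with essential infimum $c_0>0$, then $\mathscr A_N\to1$ a.s.

{\rm(iii)} If moreover $\mathsf P(c_1\le c_0(1+u))\sim\kappa u^\nu$ as $u\to+0$, where $\kappa,\nu>0$, then
$$\mathscr A_N-1\sim r_N:=\left(\frac{\nu+1}{\kappa N}\right)^{1/(\nu+1)}\quad\text{a.s.}$$
\end{theorem}

\begin{proof}
(i) Put $p=M/\overline s$. Since $s^*=M/c_{(1)}$, we have $\mathscr A_N=p/c_{(1)}$. Condition \eqref{2.3} turns into the known equation (see \cite{HilRil89})
\begin{equation}\label{4.2}
\sum_{i=1}^N(1-c_i/p)^+=1.
\end{equation}
Let $2\le k<N$. Keeping only the $k$ largest terms gives $k(1-c_{(k)}/p)\le1$. If $p\le c_{(k+1)}$, the other terms vanish, and then $k(1-c_{(1)}/p)\ge1$. Hence
$$\min\left\{\frac{c_{(k+1)}}{c_{(1)}},\ \frac k{k-1}\right\}\le\mathscr A_N\le\frac k{k-1}\,\frac{c_{(k)}}{c_{(1)}}.$$
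The left inequality gives necessity. For sufficiency let $N\to\infty$ and then $k\to\infty$ on the right.

(ii) Almost surely, every interval $[c_0,c_0+\varepsilon]$ contains infinitely many $c_i$. So $c_{(k)}\to c_0$ for all $k$, and (i) applies.

(iii) Write $c_i=c_0(1+u_i)$, $p=c_0(1+U_N)$ and $Z_N(u)=\sum_{i\le N}(u-u_i)^+$. By \eqref{4.2} and (ii), $Z_N(U_N)=1+U_N\to1$ a.s. For fixed $d>0$,
$$\mathsf EZ_N(dr_N)=N\int_0^{dr_N}\mathsf P(u_1\le u)\,du\to d^{\nu+1}.$$
The summands of $Z_N(dr_N)$ are independent and lie in $[0,dr_N]$, so its variance is $O(r_N)$. By Bernstein's inequality, a deviation from the mean by a fixed amount has probability at most $2\exp(-K/r_N)$ for some $K>0$. These bounds are summable. By the Borel--Cantelli lemma, almost surely $Z_N(dr_N)\to d^{\nu+1}$ for all rational $d>0$.

Since $Z_N$ is non-decreasing, it follows that $U_N\sim r_N$. Since $Z_N(dr_N)$ is eventually positive for each such $d$, we also have $\min_{i\le N}u_i=o(r_N)$. Finally, $\mathscr A_N=(1+U_N)/(1+\min_{i\le N}u_i)$.
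\end{proof}

For the two Pareto distributions simulated in \cite[Table 1]{RokUso17} we have $\nu=1$ and $\kappa=0.5$ or $3$. At $N=10^8$ this gives $r_N=2.0\cdot10^{-4}$ and $8.2\cdot10^{-5}$. The values sampled there are $2.0\cdot10^{-4}$ and $8.1\cdot10^{-5}$.

\section{A contest scheme with vanishing loss}\label{sec:5}
We now ask whether another cost-oblivious scheme can do better. A scheme that always has a pure equilibrium meets the same constants $2$ and $\alpha^{1/\alpha}$.

\begin{remark}\label{rem:2}
The following is Maskin's monotonicity argument \cite{Mas99}; a version for binary actions is \cite[Theorem 5.2]{Ana26}. Suppose that a scheme has a pure equilibrium $x$ when all marginal costs equal $c$. Its total output $s$ satisfies $cs\le M$. For any admissible costs with $\varphi_i'(x_i)=c$ we have
$$\Psi_i(y,x_{-i})-\Psi_i(x)\le c(y-x_i)\le\varphi_i(y)-\varphi_i(x_i),\qquad y\ge0,$$
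so $x$ is still an equilibrium. Taking $\varphi_i'=c$ on $[x_i,\infty)$ and $\varphi_i(x_i)$ small makes $s^*$ arbitrarily close to $s+M/c\ge2s$. If all $x_i$ are positive, we can instead take $\varphi_i(y)=c_iy^\alpha$ with $\alpha c_ix_i^{\alpha-1}=c$. Then $s\Phi'(s)=cs\le M$, and hence $s\le\hat s=\alpha^{-1/\alpha}s^*$.
\end{remark}

It is known that monotonicity can be bypassed by lotteries over outcomes \cite{AbrSen91,AbrMat92}, and in some cases by mixed equilibria \cite{MezRen12}. In those mechanisms the planner selects the outcome after receiving messages. Our manager has less power, since he only pays for outputs that the agents have already chosen. We borrow two further ideas: mixing can dissipate the agents' rents, as in all-pay contests \cite{HilRil89}, and an informed party can be paid for a forecast by a scoring rule \cite{Sav71}. We also use the folklore device of encoding a message in the digits of an action.

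Let $s^*_{-j}$ be the normative output of all agents except $j$, with the same budget $M$. Clearly $s^*_{-j}\ge s^*-x_j^*$.

\begin{theorem}\label{th:5}
For every $N\ge2$, $M>0$ and $\varepsilon\in(0,1)$ there is a cost-oblivious scheme with the following property. For all admissible costs the game has a mixed Nash equilibrium, and every mixed Nash equilibrium $(\xi_1,\dots,\xi_N)$ satisfies
$$\sum_{i=1}^N\mathsf E\xi_i\ge(1-\varepsilon)s^*_{-N}.$$
\end{theorem}

In this scheme agent $N$, the \emph{referee}, is paid for naming the output levels at which the other agents stop. Almost the whole budget is offered for the next step above each named level. An agent is willing to stop at a level only if that step pays no more than it costs him. So almost no money becomes rent.

\begin{proof}
(i) \emph{The scheme.} Call the agents $1,\dots,n=N-1$ \emph{producers}. Put $\delta=\varepsilon/8$ and $q=1+\delta$. Choose $\gamma\in(0,1)$ and then an integer $L\ge1$ so that
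\begin{equation}\label{5.1}
n^{1/\gamma-1}\le q,\qquad nq^{\gamma(1-L)}\le\delta(q^\gamma-1).
\end{equation}
Put
$$\eta=\frac\delta{2(L+1)},\qquad B=n(L+1),\qquad\beta=\frac{\delta M}{3N},\qquad h(x)=\frac{\sqrt x}{1+\sqrt x}.$$
The function $h$ is increasing and strictly concave, with $0\le h<1$ and $h'(+0)=\infty$.

A \emph{step} is a pair $(i,k)$ with $1\le i\le n$ and $k\in\mathbb Z$. It stands for raising $x_i$ from $q^k$ to $q^{k+1}$, and its weight is $\omega_k=q^{\gamma(k+1)}-q^{\gamma k}$. A \emph{list} is a non-empty set of at most $B$ steps. For a list $A$ let $K(A)$ be the largest $k$ occurring in it, and put
$$A^+=A\cup\{(i,k):1\le i\le n,\ k\le K(A)-L\},\qquad
\lambda(A)=\frac{(1-\delta)M}{\sum_{(i,k)\in A^+}\omega_k}.$$
By \eqref{5.1}, the added steps have total weight at most $nq^{\gamma(K(A)-L+1)}\le\delta\omega_{K(A)}$. Hence
\begin{equation}\label{5.2}
\lambda(A)\sum_{(i,k)\in A^+\setminus A}\omega_k\le\delta M.
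\end{equation}

Enumerate the lists as $A_1,A_2,\dots$. The numbers $(1+\eta)^{j+1/m}$, $j\in\mathbb Z$, are the \emph{codes} of $A_m$. Different lists have no common code. If $x_N$ is not a code, all rewards are zero. If $x_N$ is a code of $A$, put
\begin{align*}
\Psi_i(x)&=\beta h([x_i])+\lambda(A)\sum_{k:\ (i,k)\in A^+,\ q^{k+1}\le x_i}\omega_k,\qquad i\le n,\\
\Psi_N(x)&=\beta\Big(h(x_N)+\#\{(i,k)\in A:q^k\le x_i<q^{k+1}\}+\eta(B-|A|)\Big).
\end{align*}
Here $[x]$ is the largest integer power of $q$ not exceeding $x$, and $[0]=0$. All rewards are non-negative. The terms with $\lambda(A)$ add up to at most $(1-\delta)M$, and the others to at most $\beta(N+n+\eta B)\le\delta M$. So the budget is never exceeded.

(ii) \emph{The referee's payoff.} Fix admissible costs. Let $v(A)$ be the maximum of $\beta h-\varphi_N$ over the codes of $A$. It exists and is positive, because $\beta h-\varphi_N$ is positive near $0$, tends to $0$ there, and tends to $-\infty$ at infinity. An output that is not a code yields at most $0$, so it is strictly dominated.

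Every interval $(x/(1+\eta),x]$ contains a code of every list. Moving from $x$ to such a code does not increase the cost, and by concavity it decreases $h$ by less than $\eta$. Therefore
\begin{equation}\label{5.3}
|v(A)-v(A')|<\beta\eta\quad\text{for all lists }A,A'.
\end{equation}
Given mixed strategies $\xi_i$ of the producers, put $\pi_{ik}=\mathsf P(q^k\le\xi_i<q^{k+1})$. A best code of $A$ gives the referee the expected payoff
\begin{equation}\label{5.4}
v(A)+\beta\eta B+\beta\sum_{(i,k)\in A}(\pi_{ik}-\eta).
\end{equation}

(iii) \emph{The producers' best replies.} Let the referee play a code of a random list $A$. Put
$$\rho_{ik}=\mathsf E\big[\lambda(A)I_{\{(i,k)\in A^+\}}\big],\qquad g_i=\varphi_i-\beta h,\qquad d_{ik}=\frac{g_i(q^{k+1})-g_i(q^k)}{\omega_k}.$$
Then $0\le\omega_k\rho_{ik}\le M$, and the step $(i,k)$ changes the expected payoff of producer $i$ by $\omega_k(\rho_{ik}-d_{ik})$.

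The function $g_i$ is strictly convex and decreases near $0$. So $d_{ik}<0$ for all sufficiently negative $k$. Furthermore, $d_{ik}$ is the slope of the chord of $g_i$ over $[q^k,q^{k+1}]$ multiplied by $q^{(1-\gamma)k}(q-1)/(q^\gamma-1)$. Both factors increase strictly with $k$, and the second is positive. Hence
\begin{equation}\label{5.5}
d_{ik}\ge0,\ l>k\quad\Longrightarrow\quad d_{il}>d_{ik}.
\end{equation}

The reward is constant on each interval $[q^k,q^{k+1})$, so rounding an output down to a power of $q$ is profitable. The payoff at $q^k$ tends to the payoff at $0$ as $k\to-\infty$. It increases strictly in $k$ while $d_{ik}<0$, and it is negative once $\varphi_i(q^k)>M$. Thus best replies exist and lie in a finite set $Q$ of powers of $q$, which does not depend on the referee's strategy.

Assume that each $\xi_i$, $i\le n$, is a best reply. Put $S_i=\{k:\pi_{ik}>0\}$ and $k_i=\max S_i$. Moving up or down by one step is not profitable, so
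\begin{equation}\label{5.6}
0\le\rho_{ik}\le d_{ik}\quad(k\in S_i),\qquad d_{i,k_i-1}\le\rho_{i,k_i-1}.
\end{equation}
Suppose that some $k\in S_i$ satisfies $k\le k_i-1-L$. Whenever $(i,k_i-1)\in A^+$, we have $K(A)\ge k_i-1$, and so $(i,k)\in A^+$. Therefore
$$d_{ik}\ge\rho_{ik}\ge\rho_{i,k_i-1}\ge d_{i,k_i-1},$$
contrary to \eqref{5.5}. It follows that $|S_i|\le L+1$.

(iv) \emph{The referee's best replies and existence.} Keep the assumption that the producers play best replies. Call a step \emph{heavy} if $\pi_{ik}\ge2\eta$ and \emph{null} if $\pi_{ik}=0$. For each producer, the sum of $\pi_{ik}$ over his non-heavy steps is less than $2\eta(L+1)=\delta$. In particular, he has a heavy step. Thus $A^\circ=\{(i,k):\pi_{ik}>\eta\}$ is non-empty and has at most $B$ elements, so it is a list.

Replacing $A^\circ$ by a list $A$ lowers the sum in \eqref{5.4} by $\sum_{A\triangle A^\circ}|\pi_{ik}-\eta|$. This is at least $\eta$ if $A$ omits a heavy step or contains a null one. By \eqref{5.3}, every such list is strictly worse than $A^\circ$.

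Now restrict the producers to $Q$, and the referee to one best code of each list all of whose steps start in $Q$. This finite game has a mixed equilibrium by Nash's theorem. By (iii), the producers' strategies in it are best replies in the full game. The list $A^\circ$ is available to the referee, and each unavailable list contains a null step. So the referee also plays a best reply in the full game. This proves existence.

(v) \emph{Efficiency.} Take any mixed equilibrium. By (ii)--(iv), the referee almost surely plays a code of a list that contains all heavy steps and no null ones. There are finitely many such lists, so $\Lambda=\mathsf E\lambda(A)\in(0,\infty)$. We have $\rho_{ik}\le\Lambda$, with equality for heavy steps. For a heavy step $(i,k)$, \eqref{5.6} gives
$$d_{i,k_i-1}\le\Lambda\le d_{ik}.$$
Put $y_i=q^{k_i}$. In view of \eqref{5.5}, these inequalities have two consequences. First, each heavy step has $k\ge k_i-1$, and hence
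\begin{equation}\label{5.7}
\mathsf E\xi_i\ge(1-\delta)y_i/q.
\end{equation}
Second, $d_{il}\le\Lambda$ for $l<k_i$ and $d_{il}\ge\Lambda$ for $l\ge k_i$. The increments of $\Lambda x^\gamma-g_i(x)$ along the powers of $q$ are $\omega_l(\Lambda-d_{il})$, so
\begin{equation}\label{5.8}
\Lambda z^\gamma-g_i(z)\le\Lambda y_i^\gamma-g_i(y_i),\qquad z\in\{0\}\cup\{q^l:l\in\mathbb Z\}.
\end{equation}

By the definition of $\lambda(A)$, we have $\sum_{i,k}\omega_k\rho_{ik}=(1-\delta)M$. We split this sum into three parts. Null steps almost surely do not belong to $A$, so by \eqref{5.2} they contribute at most $\delta M$. The step $(i,k_i)$ contributes at most $\Lambda(q^\gamma-1)y_i^\gamma$. Finally, $d_{ik}\ge0$ for all $k\ge\min S_i$, so by \eqref{5.6} the steps with $k\in S_i\setminus\{k_i\}$ contribute at most
$$\sum_{k=\min S_i}^{k_i-1}\omega_kd_{ik}=g_i(y_i)-g_i(q^{\min S_i})\le g_i(y_i)+\beta.$$
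Since $n\beta\le\delta M$, we conclude that
\begin{equation}\label{5.9}
(1-3\delta)M\le\sum_{i=1}^ng_i(y_i)+\Lambda(q^\gamma-1)\sum_{i=1}^ny_i^\gamma.
\end{equation}

Let $(x_1^\circ,\dots,x_n^\circ)$ be an allocation of $s^*_{-N}$ among the producers with total cost $M$, and put $z_i=[(1-3\delta)x_i^\circ]$. By convexity,
$$\sum_ig_i(z_i)\le\sum_i\varphi_i(z_i)\le(1-3\delta)M.$$
Summing \eqref{5.8} with $z=z_i$ and using \eqref{5.9}, we get $\sum_iz_i^\gamma\le q^\gamma\sum_iy_i^\gamma$. The function $x^\gamma$ is subadditive and concave, so
$$\Big(\sum_iz_i\Big)^\gamma\le\sum_iz_i^\gamma\le q^\gamma n^{1-\gamma}\Big(\sum_iy_i\Big)^\gamma.$$
By \eqref{5.1}, $\sum_iz_i\le q^2\sum_iy_i$. Also $\sum_iz_i\ge(1-3\delta)s^*_{-N}/q$. Together with \eqref{5.7} this gives
$$\sum_{i=1}^n\mathsf E\xi_i\ge\frac{(1-\delta)(1-3\delta)}{(1+\delta)^4}\,s^*_{-N}\ge(1-8\delta)s^*_{-N},$$
which is the required bound.
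\end{proof}

\begin{remark}\label{rem:3}
Take $\varepsilon=1/N$. Whenever $s^*_{-N}/s^*\to1$, the ratio of $s^*$ to the expected output of the worst equilibrium tends to $1$. This covers both cases of \eqref{1.1}, since there $x_N^*/s^*=w_N\to0$ by Remark \ref{rem:1}. It also covers Theorem \ref{th:4}(ii), where $s^*_{-N}/s^*\ge c_{(1)}/c_{(2)}$. The scheme is the same in all these cases, and it does not depend on $\alpha$.

No condition beyond admissibility is needed if the referee is chosen uniformly at random and announced before play. Indeed,
$$\frac1N\sum_{j=1}^Ns^*_{-j}\ge\frac1N\sum_{j=1}^N(s^*-x_j^*)=\Big(1-\frac1N\Big)s^*.$$
So the expected output is at least $(1-2/N)s^*$, whichever equilibrium follows each draw.
\end{remark}

\begin{remark}\label{rem:4}
Theorem \ref{th:5} shows that the manager's ignorance of the costs does not by itself force an asymptotic loss. The scheme is, however, far less practical than the proportional one. Its rewards are discontinuous, and it requires exact observation of the referee's output. The proof concerns exact Nash equilibria of the complete information game, with independent randomization. We make no claim about this scheme when the agents are uncertain about each other's costs or follow no-regret learning rules.
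\end{remark}

\end{document}
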